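# Homotopy length and the complexity of solving a feedback loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homotopy that certifies incremental stability is shown to govern the cost of solving a feedback loop from evaluations of its loop operator. The operator is a possibly nonsmooth, noncausal map on $L_2$. It is known only to satisfy static incremental quadratic constraints which bound the open-loop and closed-loop gains, and which the zero operator satisfies with a margin. Let $\ell$ be the integral of the resulting closed-loop gain bound along the homotopy. For finitely many constraints, $1\le\ell<\infty$ and $\varepsilon\le1/4$, reducing the residual by a factor $\varepsilon$ takes $e^{\ell}\log(1/\varepsilon)$ evaluations in the worst case, up to a factor depending only on the number of constraints. For infinitely many constraints, the upper bound holds with $e^{4\ell}$ in place of $e^\ell$. If $\ell=\infty$, no finite number of evaluations suffices, even for incrementally stable loops. The lower bounds allow randomization and access to all derivatives.

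## I. Introduction

Two kinds of argument are commonly used to show that a nonlinear feedback equation has a solution in $L_2$. The first rests on a single quadratic inequality, as in the incremental small gain theorem, and comes with an iteration that finds the solution. The second is the homotopy argument of Megretski and Rantzer [2], in the incremental form given by Chaffey, Kharitenko, Forni and Sepulchre [1]. The feedback is switched on gradually, and an incremental gain bound is required at each strength $\tau\in[0,1]$. This condition can be checked on the Scaled Relative Graph (SRG) [3], [4]. However, the solution then arises from a nest of infinite Banach iterations. The paper [1] and its extensions [5], [6] do not ask what the solution costs to compute, or whether the homotopy is needed to compute it.

This paper addresses both questions for loop operators described by static incremental quadratic constraints. The constraints must bound the open-loop and closed-loop gains and hold with a margin for the zero operator (Definition 1). If $\gamma(\tau)$ is the closed-loop gain bound which they imply, we call $\ell=\int_0^1\gamma(\tau)\,d\tau$ the *length* of the homotopy. Theorem 1 shows that, for a fixed number of constraints and $1\le\ell<\infty$, the optimal number of evaluations per digit of accuracy has order $e^\ell$. For any number of constraints, its order lies between $e^\ell$ and $e^{4\ell}$. When $\ell=\infty$, there is no finite bound. Within these classes, the homotopy condition of [1] is therefore necessary and sufficient for a dimension-free algorithm to exist. All bounds are worst-case bounds, and, as in [1, Theorem 2], the operators need not be causal or time-invariant.

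For linear operators, optimal convergence rates are given by potential theory [7], [8], [9], and these rates carry over to smooth operators near a solution [10]. Continuation methods with polynomial guarantees, such as [11], use a Lipschitz bound on the Jacobian. Global results without smoothness have been obtained class by class. Optimal methods are known for strongly monotone operators [12] and contractions [13], and convergent methods are known for semimonotone [14] and cohypomonotone [15] operators. To our knowledge, Theorem 1 is the first result to match the linear lower bound, for nonsmooth operators, across all finite families of constraints of the above kind. It also shows that Jacobians and their adjoints, which make linear loops easy, do not help in the nonlinear worst case.

Section II fixes the setting. Section III states the main theorem and proves the general upper bound, which is sharpened in Section IV. The lower bounds are proved in Section V. Section VI specializes the result to the hypotheses of [1] and gives two examples.

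## II. Preliminaries

### A. Signals and systems

Signals belong to the real Hilbert space $L_2$; any infinite-dimensional real Hilbert space would serve. Given $H_1,H_2:L_2\to L_2$, consider the loop $x=u-H_2(y)$, $y=H_1(x)$. Define the *loop operator* $H:=H_2\circ H_1$, and put $F_\tau:=I+\tau H$ for real $\tau$. Solving the loop means solving

$$F_1(x)=u. \tag{1}$$

The loop is *incrementally stable* if $F_1$ is a bijection with a Lipschitz inverse. For two signals $x,x'$, we write $\Delta x=x-x'$, $\Delta H=H(x)-H(x')$, and so on.

### B. Scaled Relative Graphs

The SRG of $H$ consists of the points $(\|\Delta H\|/\|\Delta x\|)e^{\pm j\angle(\Delta x,\Delta H)}$. A *disc* will always mean an open disc $D(c,r)\subset\mathbb C$ with real centre $c$. If $\Delta H\ne0$ and $\zeta$ is a corresponding point of $-\operatorname{SRG}(H)^{-1}$, the cosine rule gives $\|\Delta F_c\|=|c-\zeta|\,\|\Delta H\|$. Hence $-\operatorname{SRG}(H)^{-1}$ misses $D(c,r)$ exactly when all increments satisfy

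$$r\|\Delta H\|\le\|\Delta F_c\|. \tag{2}$$

Consider a constraint $q_0\|\Delta x\|^2+q_1\langle\Delta x,\Delta H\rangle+q_2\|\Delta H\|^2\ge0$ which $H=0$ satisfies strictly, so that $q_0>0$. Completing the square shows that it is vacuous or has the form (2).

**Definition 1.** A *gain region* is a bounded union of discs $\Omega$ which contains $0$ and $1$. The class $\mathcal C(\Omega)$ consists of all $H:L_2\to L_2$ for which $-\operatorname{SRG}(H)^{-1}$ misses $\Omega$. We define

$$r(\tau):=\operatorname{dist}(\tau,\mathbb C\setminus\Omega),\qquad \gamma(\tau):=\frac1{r(\tau)},\qquad \ell:=\int_0^1\gamma(\tau)\,d\tau .$$

Thus $\ell$ is the quasihyperbolic length [16] of $[0,1]$. Since $r$ is $1$-Lipschitz, $\ell<\infty$ exactly when $[0,1]\subset\Omega$, which is the homotopy condition.

Each $H\in\mathcal C(\Omega)$ satisfies (2) for every disc in $\Omega$. In particular, $H$ is Lipschitz, and for $\tau\in[0,1]\cap\Omega$,

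$$\|\Delta H\|\le\gamma(\tau)\|\Delta F_\tau\|,\qquad \|\Delta x\|\le(1+\gamma(\tau))\|\Delta F_\tau\|. \tag{3}$$

### C. Algorithms

An algorithm knows $\Omega$ and $u$, queries $H$ at adaptively chosen signals, and returns a signal $x$. It *succeeds* if

$$\|F_1(x)-u\|\le\varepsilon\|F_1(0)-u\|.$$

Let $N(\Omega,\varepsilon)$ be the least number of evaluations of $H$ with which a deterministic algorithm succeeds for every $u$ and every $H\in\mathcal C(\Omega)$ whose loop is incrementally stable.

Define $N^*(\Omega,\varepsilon)$ in the same way, with three relaxations:

- Only $C^\infty$ operators need be handled.
- The algorithm may be any measurable randomized procedure which succeeds with probability at least $1/2$ on each problem.
- A query may return any information determined by the germ of $H$ at the queried signal, including all derivatives.

Clearly $N^*\le N$.

## III. Homotopy length

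The following theorem is our main result. Its upper bounds follow the induction of [1, Theorem 2], with each infinite iteration replaced by a finite one.

**Theorem 1.** *Let $\Omega$ be a gain region and $0<\varepsilon<1$.*

*(i) If $\ell<\infty$, every $H\in\mathcal C(\Omega)$ gives an incrementally stable loop, and*

$$\sinh(\ell)\log\frac1\varepsilon-1\;\le\;N^*(\Omega,\varepsilon)\;\le\;N(\Omega,\varepsilon)\;\le\;1+2e^{4\ell}\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$

*(ii) If, in addition, $\Omega$ is a union of $m$ discs, then, for an absolute constant $C$,*

$$N(\Omega,\varepsilon)\le1+C^m e^{\ell}\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$

*(iii) If $\ell=\infty$, then $N^*(\Omega,\varepsilon)=\infty$.*

The stability assertion in (i) is due to [1]. For $\ell\ge1$ and $\varepsilon\le1/4$, the lower bound in (i) and the upper bound in (ii) agree up to a factor depending only on $m$.

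We begin with a definition and a lemma. Nested contractions along a homotopy were used for monotone operators by Gaponenko [17]. The lemma shows that two warm-started iterations per level suffice.

**Definition 2.** A *$\tau$-solver of cost $n$* takes a target $v$ and an evaluated pair $(x,H(x))$, makes at most $n$ evaluations, and returns an evaluated pair $(x^+,H(x^+))$ with

$$\|F_\tau(x^+)-v\|\le\tfrac14\|F_\tau(x)-v\|,$$

for every $H\in\mathcal C(\Omega)$.

Taking $x^+=v$ gives a $0$-solver of cost $1$.

**Lemma 1.** *If $0<h\le r(\tau)/5$, a $\tau$-solver of cost $n$ yields a $(\tau+h)$-solver of cost $2n$.*

*Proof.* Let $b=F_{\tau+h}(x)-v$, and call the $\tau$-solver with target $F_\tau(x)-b$. This changes $F_\tau$ by $-b+w$, where $\|w\|\le\|b\|/4$. The new residual is $w+h\Delta H$. By (2), its norm is at most

$$\tfrac14\|b\|+\tfrac15\cdot\tfrac54\|b\|=\tfrac12\|b\|.$$

Doing this twice gives the required solver. ∎

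*Proof of stability and the upper bound in Theorem 1(i).* Set $\tau_0=0$ and $\tau_{i+1}=\min\{1,\tau_i+r(\tau_i)/5\}$. Since $r$ is $1$-Lipschitz, each step except possibly the last contributes at least $\log(6/5)$ to $\ell$. There are therefore at most $1+\ell/\log(6/5)$ steps. As $(6/5)^4>2$, Lemma 1 gives a $1$-solver of cost at most $2e^{4\ell}$. Evaluate $H(0)$ and apply this solver $\lceil\log_4(1/\varepsilon)\rceil$ times.

The same construction gives a $\tau$-solver for every $\tau\in[0,1]$. Repeating it drives the residual to zero, and the iterates are Cauchy by (3). Hence $F_\tau$ is onto, and its inverse is Lipschitz by (3). ∎

## IV. Finitely many quadratic constraints

Lemma 1 loses a constant factor at every step. To prove (ii), we cross a whole disc with a single such loss. The proof of the next lemma combines the hybrid proximal extragradient step of Solodov and Svaiter [18] with the recursive regularization of Allen-Zhu [19] and Lan, Ouyang and Zhang [20]. The regularization removes a logarithmic factor.

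**Lemma 2.** *Suppose $\ell<\infty$ and $0\le\sigma<\tau\le1$. Suppose that $\Omega$ contains a disc whose real diameter $(\alpha,\beta)$ contains $\sigma$ and $\tau$, and set*

$$\lambda:=\frac{(\tau-\alpha)(\beta-\sigma)}{(\sigma-\alpha)(\beta-\tau)} .$$

*Then a $\sigma$-solver of cost $n$ yields a $\tau$-solver of cost at most $250\lambda n$.*

*Proof.* Associate with each evaluated pair the known signals

$$p=(\beta-\sigma)F_\alpha(x),\qquad q=(\sigma-\alpha)F_\beta(x).$$

For the given disc, (2) is equivalent to

$$\langle\Delta p,\Delta q\rangle\ge0. \tag{4}$$

Put $\mu=1/\lambda$. As $\nu$ decreases from $1$ to $\mu$, the signal $q+\nu p$ is a positive multiple of $F_t(x)$, with $t$ increasing from $\sigma$ to $\tau$. The given solver thus steers $p+q$ towards any target. Our task is to reduce a residual of the form $b_0=q+\mu p-v$ by a factor of four.

Suppose first that $\mu\ge1/2$. We have

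$$\Delta b_0=\tfrac{1+\mu}2\Delta(p+q)+\tfrac{1-\mu}2\Delta(q-p),$$

and $\|\Delta(q-p)\|\le\|\Delta(p+q)\|$ by (4). Ask the solver to change $\frac{1+\mu}2(p+q)$ by $-b_0$. This multiplies $\|b_0\|$ by at most $\frac14+\frac13\cdot\frac54=\frac23$, so four calls suffice. From now on, let $\mu<1/2$.

*Step 1: reducing the distance.* Let $b=q+\nu p-v'$, where $\nu\in[\mu,1/2]$ and $v'$ is fixed. By Section III, $b$ has a zero. Denote the value of $p$ there by $p^*$. Then (4) gives

$$\langle b,p-p^*\rangle\ge\nu\|p-p^*\|^2. \tag{5}$$

We claim that at most $125/\nu$ calls reduce $E:=\|p-p^*\|+\|b\|$ by a factor of $40$.

Let $\tilde b=b/(1-\nu)$. Then $p+\tilde b=(p+q-v')/(1-\nu)$, which the solver can steer. Keep an auxiliary signal $z$, initially equal to $p+\tilde b$, and write $w=p+\tilde b-z$. At each iteration, set $z^+=z-\tilde b$ and call the solver once to steer $p+\tilde b$ towards $z^+$. Then

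$$\|w^+\|^2\le\tfrac1{16}\|w+\tilde b\|^2\le\tfrac18\big(\|w\|^2+\|\tilde b\|^2\big).$$

Since $z-p^*=(p-p^*)+\tilde b-w$, we also have

$$\begin{aligned}\|z^+-p^*\|^2&=\|z-p^*\|^2-2\langle\tilde b,p-p^*\rangle-\|\tilde b\|^2+2\langle\tilde b,w\rangle\\&\le\|z-p^*\|^2-2\nu\|p-p^*\|^2-\tfrac12\|\tilde b\|^2+2\|w\|^2 .\end{aligned}$$

Put $\Lambda=\|z-p^*\|^2+3\|w\|^2$, and note that $\Lambda\le3\|p-p^*\|^2+3\|\tilde b\|^2+6\|w\|^2$. It follows that

$$\Lambda^+\le\Lambda-2\nu\|p-p^*\|^2-\tfrac18\|\tilde b\|^2-\tfrac58\|w\|^2\le(1-\nu/12)\Lambda .$$

Initially $\Lambda\le4E^2$. At every iteration, (5) gives

$$E^2\le2\|p-p^*+\tilde b\|^2=2\|z-p^*+w\|^2\le4\Lambda.$$

Thus $k$ calls multiply $E$ by at most $4e^{-k\nu/24}$. Taking $k=\lceil124/\nu\rceil$ proves the claim.

*Step 2: reducing the residual.* Let $\nu_i=2^i\mu$, and choose $J$ with $\nu_J\in(1/4,1/2]$. For $i=0,\dots,J$, apply Step 1 to $b_i$, starting from the current pair, and let $p_i$ be the resulting value of $p$. For $i<J$, define the next residual by

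$$b_{i+1}:=b_i+\nu_i(p-p_i).$$

This has the form required in Step 1, with $\nu=\nu_{i+1}$. The total number of calls is at most $\sum_i125/\nu_i\le250\lambda$.

Let $p_i^*$ be the value of $p$ at the zero of $b_i$. Applying (5) to $b_i$ at the zero of $b_{i+1}$ gives $\langle p_i-p_{i+1}^*,\,p_{i+1}^*-p_i^*\rangle\ge0$. Hence $\|p_i-p_{i+1}^*\|\le\|p_i-p_i^*\|$. Also $b_{i+1}=b_i$ at the current pair, so changing stage does not increase $E$.

Let $R$ be the initial value of $\|b_0\|$. By (5), the initial value $E_0$ of $E$ is at most $2R/\mu$. After stage $i$ we have $E\le40^{-i-1}E_0$. The triangle inequality through $p_{i+1}^*$ gives $\|p_{i+1}-p_i\|\le2\cdot40^{-i-1}E_0$, and therefore $\|p_J-p_i\|\le4\cdot40^{-i-1}E_0$. Since $4\nu_J>1$, the final pair satisfies

$$\|b_0\|\le\|b_J\|+\sum_{i<J}\nu_i\|p_J-p_i\|\le4E_0\sum_{i\le J}\nu_i40^{-i-1}\le\tfrac4{19}R<\tfrac14R .\qquad∎$$

*Proof of Theorem 1(ii).* Write $\Omega=\{a+jy:y^2<\psi(a)\}$, where

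$$\psi(a)=\max_{1\le i\le m}\big(r_i^2-(a-c_i)^2\big).$$

Let $S$ be the closure of the component of $\Omega\cap\mathbb R$ containing $[0,1]$. For $\tau\in[0,1]$,

$$r(\tau)^2=\min_{a\in S}\big[(a-\tau)^2+\psi(a)\big].$$

The bracket is piecewise affine in $a$. It has at most $m$ pieces, whose break points do not depend on $\tau$. Hence $r(\tau)$ is the distance from $\tau$ to a fixed set of at most $m+1$ points. We can therefore divide $[0,1]$ into at most $m+1$ intervals, on each of which

$$r(\tau)=\sqrt{(\tau-a)^2+s^2}$$

for some fixed $a$ and $s\ge0$. Cut each interval at $a-s$ and $a+s$.

On a piece within $[a-s,a+s]$ we have $r\ge s$. Ten applications of Lemma 1 cross it, multiplying the cost by at most $2^{10}$.

On a piece $[\sigma,\tau]$ with $\sigma\ge a+s$, we have $\sigma>a$, because $r(\sigma)>0$. Apply Lemma 2 with $D(\tau,\tau-a)\subset\Omega$. Then

$$\lambda\le\frac{2(\tau-a)}{\sigma-a}\le3\,\frac{\tau-a+r(\tau)}{\sigma-a+r(\sigma)}=3\exp\int_\sigma^\tau\gamma .$$

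A piece with $\tau\le a-s$ is treated symmetrically, using $D(\sigma,a-\sigma)$.

Multiplying these factors gives a $1$-solver of cost at most $(2^{10}\cdot750^2)^{m+1}e^\ell$. We conclude as in Section III. ∎

## V. Lower bounds

We first choose a linear operator whose equation is hard to solve from its values. We then make it nonlinear, so that its derivatives reveal no more about the solution than its values do.

Suppose $\ell<\infty$, and let $\Omega_0$ be the component of $\Omega$ containing $[0,1]$. It is symmetric about $\mathbb R$ and retracts vertically onto an interval, so it is simply connected. Let $f$ be its Riemann map onto the unit disc, with $f(0)=0$ and $f'(0)>0$. This map is real and increasing on $[0,1]$. Set

$$\rho:=f(1),\qquad d:=\int_0^1\frac{2f'}{1-f^2}\,d\tau=\log\frac{1+\rho}{1-\rho}.$$

The integrand is the hyperbolic density of $\Omega_0$. If $\ell=\infty$, set $\rho:=1$.

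**Lemma 3.** *If $\ell<\infty$, then $d\ge\ell$ and $\log(1/\rho)\le1/\sinh d$.*

*Proof.* Fix $\tau\in[0,1]$, and let $a+js$, with $s\ge0$, be a nearest point outside $\Omega$. The set $\{a+jy:|y|\ge s\}$ misses $\Omega$. If $s>0$, its complement is the image of the strip $|\operatorname{Im}w|<\pi/2$ under $a+s\sinh w$. The hyperbolic density of this complement at $\tau$ is $((\tau-a)^2+s^2)^{-1/2}=\gamma(\tau)$. If $s=0$, then $\Omega_0$ lies in a half-plane with the same density at $\tau$. The Schwarz–Pick lemma now gives $d\ge\ell$. Finally,

$$\log(1/\rho)\le(\rho^{-1}-\rho)/2=1/\sinh d.\qquad∎$$

The next lemma is the classical Bernstein–Walsh bound for Krylov methods [8], [9], with a strict margin added.

**Lemma 4.** *Let $k\ge1$ be an integer with $\rho^k>\varepsilon$. There exist a linear operator $A$ on a finite-dimensional real Hilbert space $X$, a unit vector $g\in X$, and numbers $\varepsilon'>\varepsilon$ and $s_0>0$, such that:*

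*(a) $\|(I+A)\xi-g\|\ge\varepsilon'$ for all $\xi\in\operatorname{span}\{g,Ag,\dots,A^{k-1}g\}$;*

*(b) $\|\xi+cA\xi\|\ge(r+s_0)\|A\xi\|$ for all $\xi\in X$ and all $D(c,r)\subset\Omega$.*

*Proof.* Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $k$ with $p(-1)=1$, and let $K=\{-1/\zeta:\zeta\notin\overline\Omega\}$. We claim that $\sup_K|p|\ge\rho^k$ for all $p\in\mathcal P$.

If $\ell<\infty$, apply the maximum principle on $\Omega_0$ to $f(\zeta)^kp(-1/\zeta)$, whose singularity at $0$ is removable. If $\ell=\infty$, a vertical line through some point of $(0,1)$ misses $\Omega$. In that case, apply the maximum principle to $p(-1/\zeta)$ on the component containing $1$. Either way, $\sup_{\zeta\notin\Omega}|p(-1/\zeta)|\ge\rho^k$. Any $\zeta\notin\Omega$ lies outside $\overline\Omega$ after an arbitrarily small vertical move away from $\mathbb R$. This proves the claim.

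The closed sets $\{p\in\mathcal P:|p(z)|\le\varepsilon\}$, $z\in K$, therefore have empty intersection. Any $k+1$ of them have compact intersection. So there is a finite $Z\subset K$ with

$$\varepsilon':=\min_{p\in\mathcal P}\max_{z\in Z}|p(z)|>\varepsilon .$$

The minimax theorem gives probability weights $w_z$ such that $\sum_z w_z|p(z)|^2\ge\varepsilon'^2$ for all $p\in\mathcal P$.

Let $X=\mathbb C^Z$, regarded as a real space. Let $A$ be multiplication by $z$, and let $g=(\sqrt{w_z})_z$. For $\xi$ as in (a), we have $g-(I+A)\xi=p(A)g$ with $p\in\mathcal P$, which proves (a). With $s_0=\min_{z\in Z}\operatorname{dist}(-1/z,\Omega)$, we have $|1+cz|\ge(r+s_0)|z|$, which proves (b). ∎

We now move the unexplored part of $A$ through a sequence of orthogonal subspaces. Let $\Pi_i$ be the orthogonal projection onto $\mathcal K_i:=\operatorname{span}\{g,\dots,A^ig\}$, with $\mathcal K_{-1}=\{0\}$. Let $Y$ be the orthogonal sum of $k+1$ copies of $X$, with inclusions $\iota_0,\dots,\iota_k$. Write $P_i$ for the projection onto blocks $0,\dots,i$, with $P_{-1}=0$, and put $Q_i=I-P_{i-1}$.

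For $0\le i<k$, $t\in[i,i+1]$ and $\theta=\pi(t-i)/2$, define

$$V_t=\sum_{l\le i}\iota_l(\Pi_l-\Pi_{l-1})+(\cos\theta\,\iota_i+\sin\theta\,\iota_{i+1})(I-\Pi_i),\qquad A_t=V_tAV_t^* .$$

The definitions agree at integer $t$. Each $V_t:X\to Y$ is an isometry with $V_tg=\iota_0g$, and $\|A_t-A_{t'}\|\le\pi\|A\|\,|t-t'|$. For $t\le i$, we have $A_t=P_iA_tP_i$.

For $t\ge i$, the map $V_t^*P_{i-1}$ is independent of $t$ and takes values in $\mathcal K_{i-1}$. The restriction of $V_t$ to $\mathcal K_i$ is also independent of $t\ge i$. Since $A\mathcal K_{i-1}\subset\mathcal K_i$,

$$A_t-A_{t'}=(A_t-A_{t'})Q_i\qquad(t,t'\ge i). \tag{6}$$

The next lemma makes $t$ depend on the signal. Rotating slowly on a logarithmic scale is a device going back to John [21].

**Lemma 5.** *For every $\eta>0$, there exist $\delta>0$ and $t:Y\to[0,k]$ such that $\xi\mapsto A_{t(\xi)}$ is $C^\infty$ and:*

*(a) $\|(A_{t(\xi)}-A_{t(\xi')})\xi'\|\le\eta\|\xi-\xi'\|$ whenever $t(\xi')\le t(\xi)$;*

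*(b) if $\|Q_i\xi\|<\delta$, then $t(\xi)=t(P_i\xi)\le i$;*

*(c) if $\|Q_k\xi\|<\delta$, then $\operatorname{dist}(V_{t(\xi)}^*\xi,\mathcal K_{k-1})\le\eta$.*

*Proof.* Choose $\eta_0>0$ with $2\pi\|A\|\sqrt{k+1}\,\eta_0\le\eta$. Define thresholds

$$a_i'=e^{2/\eta_0}a_i,\qquad a_{i+1}=(1+k/\eta_0)a_i',$$

with $a_0>0$ so small that $2a_{k-1}'\le\eta$. Choose smooth nondecreasing functions $\chi_i$, equal to $0$ on $[0,a_i]$ and to $1$ on $[a_i',\infty)$, with $s\chi_i'(s)\le\eta_0$.

Let $\delta=a_0/(2k+2)$. Choose a smooth $\varphi$ which vanishes on $[0,\delta]$, with $0\le\varphi'\le1$ and $\varphi(s)\ge s-2\delta$. Writing $\xi_l$ for the blocks of $\xi$, set

$$n_i(\xi)=\sum_{l\ge i}\varphi(\|\xi_l\|),\qquad t(\xi)=\sum_{i<k}\chi_i(n_i(\xi)).$$

Each $n_i$ is smooth and $\sqrt{k+1}$-Lipschitz, and $\|Q_i\xi\|\le n_i(\xi)+a_0$.

As $i$ increases, $n_i$ does not increase, while the thresholds do. So if one term of $t(\xi)$ is positive, all earlier terms equal $1$. It follows that

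$$A_{t(\xi)}=A_0+\sum_{i<k}\big(A_{i+\chi_i(n_i(\xi))}-A_i\big),$$

which is smooth.

For (a), we may assume $t':=t(\xi')<t:=t(\xi)$. Put $i=\lfloor t'\rfloor$, $s=n_i(\xi)$ and $s'=\max\{n_i(\xi'),a_i\}$. Then $\chi_i(s')=t'-i<\chi_i(s)$. Consequently $s'<s$ and $s'\le a_i'$. We also have $\|Q_i\xi'\|\le2s'$.

If $t\le i+1$, then $t-t'\le\eta_0\log(s/s')$. If $t>i+1$, then $s\ge a_{i+1}\ge(1+k/\eta_0)s'$, while $t-t'\le k$. In both cases, $t-t'\le\eta_0(s-s')/s'$. By (6),

$$\|(A_t-A_{t'})\xi'\|\le2\pi\|A\|\eta_0(s-s')\le\eta\|\xi-\xi'\|.$$

For (b), the blocks $i,\dots,k$ contribute nothing to any $n_l$.

For (c), let $i=\lfloor t(\xi)\rfloor$. If $i<k$, then $\|Q_i\xi\|\le2a_i'\le\eta$. If $i=k$, then $\|Q_i\xi\|<\delta\le\eta$. In both cases $V_{t(\xi)}^*P_{i-1}\xi\in\mathcal K_{k-1}$, and (c) follows. ∎

The remaining argument uses the random rotation method of Carmon, Duchi, Hinder and Sidford [22].

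*Proof of the lower bounds in Theorem 1.* Fix $k\ge1$ with $\rho^k>\varepsilon$, and take $A,g$ from Lemma 4. We show that $k-1$ queries do not suffice.

Let $M=\sup_{\zeta\in\Omega}|\zeta|$ and $R_0=3+2\gamma(1)$. Apply Lemma 5 with $\eta$ so small that

$$2M\eta\le\frac{s_0}{s_0+M},\qquad \|I+A\|R_0\,\eta<\varepsilon'-\varepsilon . \tag{7}$$

Write $R(x)=\sqrt{1+\|x\|^2}$ and $\hat x=x/R(x)$. For a linear isometry $U:Y\to L_2$, define

$$H_U(x)=UA_{t(U^*\hat x)}U^*x,\qquad u=U\iota_0g .$$

Then $H_U$ is $C^\infty$, $H_U(0)=0$ and $\|u\|=1$.

*The problem is admissible.* Label two signals $x,x'$ so that $t':=t(U^*\hat x')\le t:=t(U^*\hat x)$. Since $R(x')\|\hat x-\hat x'\|\le2\|\Delta x\|$, Lemma 5(a) gives

$$\|\Delta H_U-B\Delta x\|\le2\eta\|\Delta x\|,\qquad B:=UA_tU^*.$$

Let $D(c,r)\subset\Omega$, so that $|c|+r\le M$, and put

$$G=\|\Delta x+cB\Delta x\|-r\|B\Delta x\|.$$

As $B$ is orthogonally equivalent to $A\oplus0$, Lemma 4(b) gives $G\ge s_0\|B\Delta x\|$. Hence

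$$\|\Delta x\|\le G+M\|B\Delta x\|\le(1+M/s_0)G.$$

Replacing $B\Delta x$ by $\Delta H_U$ changes $G$ by at most $2M\eta\|\Delta x\|$. By (7), inequality (2) holds, so $H_U\in\mathcal C(\Omega)$.

The map $F_1=I+H_U$ sends each coset of the finite-dimensional space $U(Y)$ into itself. By (3), it is injective there and has closed image. Invariance of domain shows that it is onto. The loop is therefore incrementally stable.

*Each query reveals one block.* Draw $U$ uniformly from the isometries into a fixed $n$-dimensional subspace of $L_2$. Consider a modified run of the algorithm, in which query $i$ is answered with $UP_i$ in place of $U$ in the formula for $H_U$. The algorithm may be defined arbitrarily on inconsistent answers. Let $x_1,\dots,x_{k-1}$ be the queries of this run, and let $x_k$ be its output.

The signal $x_i$ depends only on $UP_{i-1}$ and the random seed. Conditional on these, $U$ maps each unit vector in the range of $Q_i$ to a uniformly distributed unit vector in a space of dimension at least $n-\dim Y$. Thus

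$$\mathbb E\|Q_iU^*\hat x_i\|^2\le\frac{\dim Y}{n-\dim Y}.$$

For large $n$, Markov's inequality shows that, with probability greater than $1/2$,

$$\|Q_iU^*\hat x_i\|<\delta\qquad(i=1,\dots,k). \tag{8}$$

Each inequality in (8) persists near $x_i$. By Lemma 5(b), and since $A_t=P_iA_tP_i$ for $t\le i$, the modified and true operators have the same germ at $x_i$. On the event (8), the two runs therefore coincide.

*The output fails.* Suppose that (8) holds and that $x=x_k$ succeeds. Then $\|F_1(x)\|\le2$, so $R(x)\le R_0$ by (3). Let $T=UV_{t(U^*\hat x)}$. By Lemma 5(c), $T^*x$ lies within $\eta R_0$ of $\mathcal K_{k-1}$. Lemma 4(a) and (7) now give

$$\|F_1(x)-u\|\ge\|T^*(F_1(x)-u)\|=\|(I+A)T^*x-g\|>\varepsilon,$$

a contradiction. For some fixed $U$, the probability of success is thus below $1/2$.

We have shown that $N^*\ge k$ whenever $\rho^k>\varepsilon$. For $\rho=1$, this proves (iii). For $\ell<\infty$, Lemma 3 gives

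$$N^*(\Omega,\varepsilon)\ge\sinh(d)\log(1/\varepsilon)-1, \tag{9}$$

and $d\ge\ell$ completes the proof of (i). ∎

## VI. Incremental homotopy and SRG separation

We first return to the hypotheses of [1, Theorem 2]. There, $H_1$ and $H_2$ are Lipschitz, and for every $\tau\in[0,1]$ the loop formed from $H_1$ and $\tau H_2$ has incremental gain at most $\bar\gamma$ from $u$ to $y$ on its domain. Let $\gamma_2>0$ be an incremental gain bound for $H_2$, and put $\kappa=\bar\gamma\gamma_2$.

**Corollary 1.** *Under these hypotheses, the residual can be reduced by a factor $\varepsilon$ with*

$$1+2^{\lceil5\kappa\rceil}\lceil\log_4(1/\varepsilon)\rceil$$

*evaluations of each of $H_1$ and $H_2$. In the worst case, at least $\sinh(\pi\kappa/2)\log(1/\varepsilon)-1$ queries are needed, even with randomization and all derivatives.*

*Proof.* Let $\Omega=\bigcup_{\tau\in[0,1]}D(\tau,1/\kappa)$. The hypotheses give $H\in\mathcal C(\Omega)$, and $\lceil5\kappa\rceil$ applications of Lemma 1 yield the upper bound.

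Conversely, each $H\in\mathcal C(\Omega)$ gives an admissible pair $H_1=H/\gamma_2$, $H_2=\gamma_2I$. Since $\Omega$ lies in the strip $|\operatorname{Im}\zeta|<1/\kappa$, the Schwarz–Pick lemma gives $d\ge\pi\kappa/2$. Now apply (9). ∎

The upper bound covers the SRG and IQC criteria of [1, Corollaries 1 and 2], since both verify these hypotheses. The lower bound with derivatives is a nonlinear effect. For linear $H$, the condition number of $F_1$ is at most $(1+\kappa)^2$, so conjugate gradients on the normal equations has cost polynomial in $\kappa$. We have not determined the best coefficient of $\kappa$ in the exponent, which lies between $\pi/2$ and $5\log2$.

For a chain of discs, the length can be read from the real axis.

**Lemma 6.** *Let $\Omega$ be a union of discs with real diameters $I_1,\dots,I_m$ and centres $c_1<\dots<c_m$. Suppose that consecutive boundary circles cross, and that nonconsecutive discs are disjoint. Then*

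$$\exp\int_{c_1}^{c_m}\gamma(\tau)\,d\tau=\prod_{i=1}^{m-1}\frac{|I_i\cup I_{i+1}|}{|I_i\cap I_{i+1}|}.$$

*Proof.* A crossing point $\zeta$ of circles $i$ and $i+1$ lies outside $\Omega$. For fixed $z$, the quantity $|z-\tau|^2-|\zeta-\tau|^2$ is affine in $\tau$. So, for $\tau\in[c_i,c_{i+1}]$, the disc $D(\tau,|\tau-\zeta|)$ lies in the union of discs $i$ and $i+1$. Hence $r(\tau)=|\tau-\zeta|$. With $h=c_{i+1}-c_i$, integration gives

$$\exp\int_{c_i}^{c_{i+1}}\gamma=\frac{r_i+r_{i+1}+h}{r_i+r_{i+1}-h}.\qquad∎$$

This shows that Theorem 1(ii) needs a factor exponential in $m$. Take $m$ discs of radius $1/(m-1)$, with centres equally spaced from $0$ to $1$. Then $e^\ell=3^{m-1}$, whereas comparison with a strip gives $e^d\ge e^{\pi(m-1)/2}>4.8^{m-1}$ in (9).

The two examples concern an equation $F(x)=u$, where

$$\mu\|\Delta x\|\le\|\Delta F\|\le L\|\Delta x\|,\qquad L\ge4\mu>0.$$

Rescale $F$ so that $L=2$, and put $H=F-I$. A point $z$ of $\operatorname{SRG}(F)$ corresponds to the point $1/(1-z)$ of $-\operatorname{SRG}(H)^{-1}$.

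**Example 1.** Suppose that $F$ is also cohypomonotone: $\langle\Delta F,\Delta x\rangle\ge-\omega\|\Delta F\|^2$, with $\omega\ge0$. The three constraints give discs with real diameters

$$\Big(-1,\frac13\Big),\qquad\Big(\frac{\omega}{1+\omega},1\Big),\qquad\Big(\frac1{1+\mu},\frac1{1-\mu}\Big).$$

If $\omega L\ge1$, then $1/3\notin\Omega$ and $N^*=\infty$. Thus no dimension-free algorithm extends the range $\omega L<1$ reached in [15], even with derivatives.

If $\omega L<1$, the two overlaps have lengths $(1-\omega L)/(3+3\omega)$ and $\mu/(1+\mu)$. Both unions have length between $2/3$ and $2$. The points $0$ and $1$ lie within half a radius of $c_1$ and $c_3$, respectively, so the integral in Lemma 6 exceeds $\ell$ by at most $2\log2$. In particular, $e^\ell\ge3$. For $\varepsilon\le1/4$, Theorem 1 gives, up to absolute constants,

$$N\asymp N^*\asymp\frac{L}{\mu(1-\omega L)}\log\frac1\varepsilon .$$

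**Example 2.** Suppose instead that $\angle(\Delta x,\Delta F)\le\theta$, where $\pi/2\le\theta<\pi$. The excluded sector is a union of discs, so these conditions define a gain region, with

$$\gamma(\tau)=\max\Big\{\frac{|z-1|}{|1-\tau+\tau z|}:\ \mu\le|z|\le L,\ |\arg z|\le\theta\Big\}.$$

The inequality $|1-\tau+\tau z|\ge\cos(\theta/2)(1-\tau+\tau|z|)$ gives

$$\gamma(\tau)\le\sec\frac\theta2\,\Big(\frac1{1-\tau+\tau\mu}+\frac{L}{1-\tau+\tau L}\Big).$$

When $(1-\tau)/\tau\in[\mu,L]$, the choice $z=e^{j\theta}(1-\tau)/\tau$ gives $\gamma(\tau)\ge\tan(\theta/2)/(2\tau(1-\tau))$. Integrating both bounds,

$$\frac12\tan\frac\theta2\,\log\frac L\mu\;\le\;\ell\;\le\;2\sec\frac\theta2\,\log\frac L\mu .$$

For every fixed phase bound $\theta<\pi$, the cost per digit is therefore polynomial in the condition number $L/\mu$, without monotonicity or smoothness. The optimal degree grows in proportion to $1/(\pi-\theta)$ as $\theta\to\pi$.

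## References

[1] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre, "A homotopy theorem for incremental stability," arXiv:2412.01580, 2024.

[2] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[3] E. K. Ryu, R. Hannah and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[4] T. Chaffey, F. Forni and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Automat. Control*, vol. 68, 2023.

[5] C. Chen, S. Z. Khong and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

[6] C. Chen, S. Z. Khong and R. Sepulchre, "Scaled relative graph separation for unbounded nonlinear systems," arXiv:2611.29657, 2026.

[7] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

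[8] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, 1998.

[9] A. Greenbaum and L. Gurvits, "Max-min properties of matrix factor norms," *SIAM J. Sci. Comput.*, vol. 15, 1994.

[10] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[11] A. Borisevich, "Certified inference and training for deep equilibrium networks: A continuation framework with polynomial complexity guarantees," arXiv:2609.16485, 2026.

[12] Y. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities," *Discrete Contin. Dyn. Syst.*, vol. 31, 2011.

[13] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *ICML*, 2022.

[14] B. Evens, P. Pas, P. Latafat and P. Patrinos, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv:2305.03605, 2023.

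[15] A. Alacaoglu, D. Kim and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity," *ICML*, 2024.

[16] F. W. Gehring and B. P. Palka, "Quasiconformally homogeneous domains," *J. Analyse Math.*, vol. 30, 1976.

[17] Yu. L. Gaponenko, "The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator," *USSR Comput. Math. Math. Phys.*, vol. 26, 1986.

[18] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, 1999.

[19] Z. Allen-Zhu, "How to make the gradients small stochastically," *NeurIPS*, 2018.

[20] G. Lan, Y. Ouyang and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

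[21] F. John, "Rotation and strain," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[22] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.
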